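# Staffing as a Substitute for Priority in a Processor Shared Loss System

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the call center model of Akşin and Harker, specialized agents draw on one information system, which divides its capacity equally among the calls in progress. Staffing is then the only way to favor a call type. This paper asks how well staffing replaces a real scheduler, in the loss case with Poisson arrivals and exponential service requirements. The benchmark is a processor of unit speed under optimal dynamic scheduling and admission control. For $1\le I\le 2$, an equally shared processor of speed $I$, with no more agents in any channel, can always earn the fraction $I-I^2/4$ of the benchmark revenue, and this fraction is best possible. Thus staffing alone recovers three quarters of the revenue, and two is the least speed at which it always recovers all of it. The bound of three quarters extends to general service distributions and to schedulers that know the requirements of admitted calls. For profit with separable nondecreasing staffing costs, the exact worst case fraction is $1/\lceil 1/(I-1)\rceil$ for $1<I<2$ and zero for $I=1$. If all agents earn the same wage, the worst case fraction at $I=1$ lies between one third and one half.

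## 1 Introduction

A call center may handle sales calls and routine inquiries with separate groups of agents, while all of these agents query the same computer. If the computer treats every query alike, each routine inquiry slows down the sales calls, keeps the sales agents busy for longer, and causes sales to be lost. Management could install software that gives priority to valuable calls and turns others away at the right moments. It could buy a faster computer. Or it could leave the technology alone and change the staffing.

The last option comes from Akşin and Harker (1996). In explaining the irregular behavior of throughput in their model, they remark that agents work as a priority device, since a call type with more agents obtains more of the processor. They do not ask how good this device is. It looks crude. Agents come in whole numbers, their number does not react to congestion, and a valuable call gets no more processing than any other call in progress. One might expect the loss to grow with the number of call types or with the spread in their values and durations.

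The present study shows that the loss in revenue is bounded independently of all these quantities, and finds the exact bound. The setting is the loss case, with Poisson arrivals and exponential requirements, and a staffing plan may leave a channel without agents. Staffing alone secures $3/4$ of the revenue of any dynamic policy. If the shared processor is $I$ times as fast as the scheduled one, with $1\le I\le2$, the fraction becomes $I-I^2/4$. Both statements are sharp, so the best scheduler is worth, in the worst case, exactly a doubling of the processor.

Profit behaves differently. With separable nondecreasing staffing costs, its worst case fraction is a step function of $I$, which jumps from one half to one at $I=2$. With a common wage, at least one third of the profit is secured without any additional speed.

The main tool is a residual speed inequality. It says that every call type does at least as well on the shared processor as it would on a private processor whose speed is the average capacity left unused by the other types.

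Section 2 reviews related work, and Section 3 describes the two centers being compared. Structural properties of the loss case are established in Section 4. Section 5 uses them to obtain the guarantees and a staffing algorithm. Section 6 gives a weaker bound for the system with reneges, and the paper closes with the questions that remain open. Proofs of the lemmas and propositions are in the Appendix.

## 2 Literature Review

The performance model is analyzed in Akşin and Harker (2001), and the staffing problem is posed in Akşin and Harker (1996). For two classes, De Waal and Van Dijk (1991) prove monotonicity of throughput in the class limits, and De Waal (1993) optimizes the limits under service constraints. Jonckheere and Mairesse (2010) study insensitive admission policies by decomposing them into policies with rectangular state spaces. Lemma 2 below is a simple instance of that idea. All of these studies hold the service discipline fixed.

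A second line of work optimizes the discipline. Atar and Shifrin (2014) treat joint scheduling and admission control for a multiclass queue with finite buffers, and construct a policy that is asymptotically optimal in heavy traffic. Their idea of giving priority to buffers in danger of overflowing is adapted in one of the examples below. Bertsimas, Paschalidis and Tsitsiklis (1994) bound the performance of all policies through quadratic test functions, a method used here for Proposition 4.

Guarantees for static policies that hold for all parameter values have been developed mainly in pricing. Besbes, Elmachtoub and Sun (2022) and Elmachtoub and Shi (2023) treat Erlang loss systems, and Bergquist and Elmachtoub (2023) treat first-come first-served queues. Their dynamic benchmarks control prices but do not schedule. Arnosti et al. (2026) give guarantees for static priorities in a different setting, matching with abandonment. The threshold argument of Samuel-Cahn (1984), whose stationary counterparts are studied by Kessel et al. (2021), does carry over to the present question. It gives the fraction $1/2$, as Section 6 shows. No better bound for this comparison appears to be known.

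Comparing a simple discipline on a faster machine with an optimal one on a slower machine is due to Kalyanasundaram and Pruhs (2000). Edmonds (2000) shows that equal sharing at any fixed speed above two is within a constant factor of the optimal total flow time. Those results concern delay under adversarial arrivals, with no blocking or staffing. The constant $3/4$ also occurs in the bidding game of Johari and Tsitsiklis (2004), where the worst case likewise has one large user and many small ones. The loss there is strategic and there is no queue.

Finally, Lemma 1 is in the spirit of comparisons between open and closed queueing models, such as Whitt (1984). Its proof uses a classical moment inequality for log-concave functions (Karlin, Proschan and Barlow 1961), which is rederived for completeness.

## 3 Model Overview

### 3.1 The Performance Model

There are $K$ channels. Calls of type $k$ arrive in independent Poisson streams of rate $\lambda_k>0$. Their service requirements are independent and exponential with mean $1/\mu_k$, and each completed call earns $v_k\ge0$. Write $\rho_k=\lambda_k/\mu_k$ for the load and $r_k=v_k\mu_k$ for the revenue per unit of work.

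Channel $k$ has $S_k$ agents, and a call that finds no free agent is lost. A channel with $S_k=0$ is *closed*. In the *shared center*, a processor of speed $I$ is divided equally among the calls in progress. With $|\mathbf n|=\sum_k n_k$, the equilibrium distribution is

$$\pi(\mathbf n)=\frac{\psi(\mathbf n)}{G(\mathbf S)},\qquad \psi(\mathbf n)=|\mathbf n|!\prod_{k=1}^K\frac{(\rho_k/I)^{n_k}}{n_k!},\qquad \mathbf 0\le\mathbf n\le\mathbf S, \tag{1}$$

where $G(\mathbf S)$ is the normalization constant. This follows from detailed balance. The *work rate* of channel $k$ is

$$x_k=\rho_kP(n_k<S_k)=E\big[I\,n_k/|\mathbf n|\big], \tag{2}$$

with $0/0=0$. Thus $\sum_kx_k=I(1-\pi(\mathbf 0))$, and the revenue rate is $R_I(\mathbf S)=\sum_kr_kx_k$.

Withholding agents can raise revenue. For $I=1$, $\boldsymbol\rho=(1,1)$ and $\mathbf r=(1,0.1)$, one finds $R_1(1,0)=0.5$ and $R_1(1,1)=0.44$. The monotonicity stated in Proposition 2 of Akşin and Harker (1996) therefore cannot hold for arbitrary revenue weights. None of the structural results of that paper is used here.

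### 3.2 The Controlled Center

The *controlled center* has the same calls, a staffing vector $\mathbf N$, and a processor of speed one. At every instant a policy chooses admission indicators $o_k\in\{0,1\}$ and processor shares $\sigma_k\ge0$, subject to

$$\sum_k\sigma_k\le1,\qquad \sigma_k=0\ \text{ if } n_k=0,\qquad o_k=0\ \text{ if } n_k=N_k .$$

The number $n_k$ rises at rate $\lambda_ko_k$ and falls at rate $\mu_k\sigma_k$. Policies may use the entire history, randomize, preempt and idle. Let $R^*(\mathbf N)$ be the supremum over policies of the upper limit of expected average revenue.

Given a policy, take a sequence of horizons along which this upper limit is attained and the expected occupation measure of $(\mathbf n,\mathbf o,\boldsymbol\sigma)$ converges. Such a sequence exists by compactness. In the controlled center, $E$ and $P$ refer to the limit measure. Every function $\phi$ of the state is bounded, so its average drift vanishes:

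$$\sum_kE\Big[\lambda_ko_k\big(\phi(\mathbf n+\mathbf e_k)-\phi(\mathbf n)\big)+\mu_k\sigma_k\big(\phi(\mathbf n-\mathbf e_k)-\phi(\mathbf n)\big)\Big]=0. \tag{3}$$

Write $y_k=E\sigma_k$ for the work rate, $B_k=1-Eo_k$ for the blocking probability, and $Z=\sum_ky_k$ for the utilization. The policy earns $\sum_kr_ky_k$.

### 3.3 The Staffing Model

Channel $k$ has $T_k\ge1$ trunks, which limit its staffing. The staffing cost is $C(\mathbf S)=\sum_kC_k(S_k)$, where each $C_k$ is nondecreasing and $C_k(0)=0$. The optimal profits of the two centers are

$$V(I)=\max_{\mathbf 0\le\mathbf S\le\mathbf T}\{R_I(\mathbf S)-C(\mathbf S)\},\qquad V^*=\max_{\mathbf 0\le\mathbf N\le\mathbf T}\{R^*(\mathbf N)-C(\mathbf N)\}.$$

With a *common wage*, $C_k(S)=cS$ for all $k$, the first problem is the loss case of the staffing problem of Akşin and Harker (1996).

## 4 Properties of the Loss Case

A single channel with $N$ agents and load $\rho$, alone on a processor of speed $s$, has work rate

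$$\Phi_N(\rho,s)=s\,\frac{\Lambda_N(\rho/s)}{1+\Lambda_N(\rho/s)},\qquad \Lambda_N(q)=q+q^2+\dots+q^N. \tag{4}$$

This is nondecreasing in $\rho$ and $N$. Clearing denominators shows that it is symmetric in $\rho$ and $s$, so it is also nondecreasing in $s$.

As an intermediate step, the shared center will be allowed to discard arrivals at random. The *thinned center* has staffing $\mathbf N$ and loads $\mathbf a$, with $\mathbf 0\le\mathbf a\le\boldsymbol\rho$. Its distribution $\pi_{\mathbf a}$ and work rates $x_k(\mathbf a)$ are given by (1) and (2) with $\mathbf a$ in place of $\boldsymbol\rho$.

**Lemma 1** *(Residual Speed) In a thinned center, let $s_k=I-\sum_{j\ne k}x_j(\mathbf a)$. Then $x_k(\mathbf a)\ge\Phi_{N_k}(a_k,s_k)$ for every $k$.*

The other channels enter this bound only through their total work rate. The next lemma shows that thinning can be replaced by staffing.

**Lemma 2** *(Thinning) For every $\mathbf 0\le\mathbf a\le\boldsymbol\rho$ there is a probability distribution $Q$ on the vectors $\mathbf S\le\mathbf N$ such that $\pi_{\mathbf a}$ is the $Q$-average of the distributions (1). In particular, $\mathbf x(\mathbf a)$ is the $Q$-average of their work rates.*

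Lemma 1 also yields a test, applied one channel at a time, which ensures that given work rates can be delivered together.

**Lemma 3** *(Targets) Let $\mathbf z\ge\mathbf 0$ satisfy $\sum_kz_k<I$ and*

$$z_k\le\Phi_{N_k}\Big(\rho_k,\ I-\sum_{j\ne k}z_j\Big),\qquad k=1,\dots,K. \tag{5}$$

*Then $\mathbf x(\mathbf a)=\mathbf z$ for some $\mathbf 0\le\mathbf a\le\boldsymbol\rho$. Consequently some $\mathbf S\le\mathbf N$ has $R_I(\mathbf S)\ge\sum_kr_kz_k$.*

In the controlled center, no channel can do better than it would with the processor to itself.

**Lemma 4** *Under every policy, $y_k=\rho_k(1-B_k)$, and*

$$\sum_ky_k\le1,\qquad 0\le y_k\le\Phi_{N_k}(\rho_k,1),\quad k=1,\dots,K. \tag{6}$$

## 5 Staffing in Place of a Scheduler

### 5.1 Revenue

Define $\gamma(I)=I-I^2/4$. The main result is the following.

**Proposition 1** *(Revenue) Let $1\le I\le2$.*

*(i) For every $\mathbf N$ and every policy of the controlled center, there is a distribution on the vectors $\mathbf S\le\mathbf N$ under which the mean work rate of each channel $k$ in the shared center is $\gamma(I)y_k$. Hence*

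$$\max_{\mathbf S\le\mathbf N}R_I(\mathbf S)\ \ge\ \gamma(I)\,R^*(\mathbf N).$$

*(ii) For $1\le I<2$, the factor $\gamma(I)$ cannot be increased, even when every channel has a single agent.*

At $I=1$ the factor is $3/4$. The worst case has one valuable channel of load $1/2$, together with many small channels whose work is worth a quarter as much. A scheduler serves the small channels only when the valuable one is empty, and earns $1/2$ in the limit. The best staffing plan opens just enough small channels to occupy half of the processor, and earns $3/8$.

The distribution (1) is insensitive: it remains valid for arbitrary requirement distributions with the same finite means (Zachary 2007). A scheduler, in contrast, can exploit both the distributions and any knowledge of individual requirements. At equal speeds this does not change the worst case.

**Proposition 2** *(General Requirements) Let requirements be independent and positive, with an arbitrary distribution of finite mean in each channel. Let the policy learn the requirement of each call once it has been admitted, but not before, and let admitted calls stay until they are completed. Then $\max_{\mathbf S\le\mathbf N}R_1(\mathbf S)\ge\frac34R^*(\mathbf N)$.*

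### 5.2 Profit

The plan in Proposition 1 costs no more than $\mathbf N$. Since $\gamma(2)=1$,

$$V(2)\ge V^*$$

in every center of Section 3. By part (ii), no smaller speed has this property, even when agents are free. Below speed two, a small loss of revenue can consume a thin margin. The next result measures this effect.

**Proposition 3** *(Profit) Over all centers of Section 3 with $V^*>0$,*

$$\inf\frac{V(I)}{V^*}=\frac1{\lceil1/(I-1)\rceil}\qquad\text{for }1<I<2.$$

*For $I=1$ the infimum is zero.*

The examples that attain these values in the limit have a different fixed cost for opening each channel. With a common wage, a positive fraction is secured already at $I=1$.

**Proposition 4** *(Common Wage) Let $C_k(S)=cS$ for all $k$.*

*(i) If a controlled center earns profit $\Pi$ at utilization $Z$, then $V(1)\ge\Pi/(2+Z)$. In particular, $V(1)\ge V^*/3$.*

*(ii) No constant greater than $1/2$ can replace $1/3$, even among centers with arbitrarily small total load.*

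The bound in (i) is therefore sharp as utilization tends to zero.

### 5.3 A Staffing Algorithm

A plan that meets the revenue guarantee, up to a tolerance $\varepsilon>0$, can be found without solving the control problem.

**Algorithm 5.1**

**Step 1** *Set targets: Maximize $\sum_kr_ky_k$ subject to (6), by filling the channels in decreasing order of $r_k$. Close the channels with $y_k=0$. For the others set $z_k=\gamma(I)y_k$ and $a_k=z_k$.*

**Step 2** *Adjust loads: Compute $a_k'=z_k/P_{\mathbf a}(n_k<N_k)$ for every open channel. If $\mathbf a'\le(1+\varepsilon)\mathbf a$, go to Step 3. Otherwise set $\mathbf a:=\mathbf a'$ and repeat.*

**Step 3** *Replace thinning by staffing: For each open channel $k$ in turn, restore its load to $\rho_k$. Choose its staffing in $\{0,\dots,N_k\}$ to maximize the revenue of the whole center, keeping the current loads and staffing of the other channels.*

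**Proposition 5** *For $1\le I\le2$, Algorithm 5.1 returns $\mathbf S\le\mathbf N$ with $R_I(\mathbf S)\ge\gamma(I)R^*(\mathbf N)/(1+\varepsilon)$. Step 2 is repeated at most $\sum_k\log(\rho_k/z_k)/\log(1+\varepsilon)$ times, the sum being over open channels. Each probability required takes $O(|\mathbf N|^2)$ arithmetic operations.*

### 5.4 Summary of Results

Table 1 displays the guarantees of Propositions 1 and 3. Most of the revenue is recovered well before the speed is doubled, while half of the profit remains at risk until then.

Table 1: Fractions of the controlled optimum that staffing always secures

| Speed $I$ | 1 | 1.1 | 1.25 | 1.5 | 1.9 | 2 |
|---|---|---|---|---|---|---|
| Revenue | 0.75 | 0.7975 | 0.8593… | 0.9375 | 0.9975 | 1 |
| Profit, separable costs | 0 | 1/10 | 1/4 | 1/2 | 1/2 | 1 |

## 6 Properties of the Renege Case

When calls can wait on spare trunks and renege while on hold, the arguments based on (1) no longer apply. The threshold argument of Samuel-Cahn (1984) still gives one half of the revenue at $I=1$.

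Let $\theta\ge0$ solve $\theta=\sum_k\rho_k(r_k-\theta)^+$. Under any control of a unit speed processor, $y_k\le\rho_k$ and $\sum_ky_k\le1$. Revenue is thus at most $\theta+\sum_k\rho_k(r_k-\theta)^+=2\theta$.

Now give one agent to each channel with $r_k>\theta$ and none to the others. Let $p$ be the probability that the shared processor is idle. A call that reaches an open channel at such a time is served, so $x_k\ge\rho_kp$. Revenue is therefore

$$\theta(1-p)+\sum_k(r_k-\theta)x_k\ \ge\ \theta(1-p)+p\theta=\theta .$$

This argument makes no use of equal sharing. The improvement to $3/4$ in the loss case comes from Lemma 1.

## 7 Concluding Remarks

This paper has measured how far staffing can stand in for priority at a shared processor. In the loss case, scheduling and admission control together raise revenue by at most one third over the best staffing plan. With exponential requirements they never achieve more than a doubling of speed would. Both limits are exact.

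Two constants have not been determined. With a common wage and equal speeds, the worst case profit fraction is only shown to lie in $[1/3,1/2]$. With reneges, the worst case revenue fraction lies in $[1/2,3/4]$, the upper bound coming from the examples of Proposition 1 with one trunk per channel. It would also be useful to know how the guarantees change when service commitments require every channel to stay open, since the results here rely on the freedom to close one.

# APPENDIX

Channels with $N_k=0$ carry no work and incur no cost. They are omitted throughout.

### Proof of Lemma 1

Assume $a_k>0$, since the claim is otherwise trivial, and write $N=N_k$.

First note that if $g$ is positive, integrable and log-concave on $(0,\infty)$, then its tail $\bar g(t)=\int_t^\infty g$ is log-concave. Indeed,

$$\bar g(t)/g(t)=\int_0^\infty \frac{g(t+u)}{g(t)}\,du$$

is nonincreasing in $t$, and so $(\log\bar g)'=-g/\bar g$ is nonincreasing.

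Let $f_j(t)=\sum_{i=0}^{N_j}(a_jt)^i/i!$. The function $e^{-t}\sum_{i\le m}t^i/i!$ is the tail of the log-concave function $e^{-t}t^m/m!$. Hence each $f_j$ is log-concave, and so is

$$h_0(t)=e^{-It}\prod_{j\ne k}f_j(t).$$

Define $h_{i+1}(t)=\int_t^\infty h_i$. All these functions are log-concave. Since $h_{i+2}'=-h_{i+1}$ and $h_{i+2}''=h_i$, one has $h_ih_{i+2}\le h_{i+1}^2$. Put $u_i=a_k^ih_i(0)$. Then $u_0=1$, and the ratios $u_{i+1}/u_i$ are nonincreasing in $i$.

Now use the identities

$$|\mathbf n|!\,I^{-|\mathbf n|}=I\int_0^\infty e^{-It}t^{|\mathbf n|}dt,\qquad h_{i+1}(0)=\int_0^\infty h_0(t)\frac{t^i}{i!}\,dt.$$

Summing (1) over the other channels gives $a_kP(n_k=i)=Iu_{i+1}/G$ for $0\le i\le N$, where $G$ is the normalization constant of the thinned center. Let $H_j=u_0+\dots+u_j$. Since $s_k=x_k+I\pi(\mathbf 0)$ and $\pi(\mathbf 0)=1/G$,

$$x_k=\frac{I(H_N-1)}G,\qquad s_k=\frac{IH_N}G,\qquad a_k=\frac{I(H_{N+1}-1)}G .$$

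The quantity $(H_{j+1}-1)/H_j$ is the average of $u_{i+1}/u_i$ over $i\le j$, with weights $u_i$. It is therefore nonincreasing in $j$, and at $j=N$ it equals $q=a_k/s_k$. Thus $H_{j+1}\ge1+qH_j$ for $j<N$. Induction from $H_0=1$ gives $H_N\ge1+\Lambda_N(q)$. Hence $x_k=s_k(1-1/H_N)\ge\Phi_N(a_k,s_k)$. □

### Proof of Lemma 2

Let $Q_0$ be the law of independent variables $S_k\in\{0,\dots,N_k\}$ with $P(S_k\ge i)=(a_k/\rho_k)^i$ for $0\le i\le N_k$. For $\mathbf n\le\mathbf N$,

$$\sum_{\mathbf S}Q_0(\mathbf S)G(\mathbf S)\,\frac{\psi(\mathbf n)\mathbf 1\{\mathbf n\le\mathbf S\}}{G(\mathbf S)}=\psi(\mathbf n)\prod_k(a_k/\rho_k)^{n_k}.$$

The right side is proportional to $\pi_{\mathbf a}(\mathbf n)$. So one can take $Q(\mathbf S)$ proportional to $Q_0(\mathbf S)G(\mathbf S)$. The claim about work rates follows from the last expression in (2), which is the mean of a fixed function of the state. □

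### Proof of Lemma 3

The map with components $\min\{\rho_k,\ z_k/P_{\mathbf a}(n_k<N_k)\}$ is continuous from the box $[\mathbf 0,\boldsymbol\rho]$ to itself. By Brouwer's theorem it has a fixed point $\mathbf a$. There $x_k(\mathbf a)\le z_k$ for all $k$, with equality whenever $a_k<\rho_k$.

If $a_k=\rho_k$, note that $s_k\ge I-\sum_{j\ne k}z_j$. Lemma 1, the monotonicity of $\Phi$ and (5) then give $x_k(\mathbf a)\ge z_k$. Hence $\mathbf x(\mathbf a)=\mathbf z$. By Lemma 2, $\sum_kr_kz_k$ is an average of the revenues $R_I(\mathbf S)$ with $\mathbf S\le\mathbf N$. □

### Proof of Lemma 4

Taking $\phi=\mathbf 1\{n_k>j\}$ in (3) gives

$$E[\sigma_k;\,n_k=j+1]=\rho_kE[o_k;\,n_k=j]. \tag{7}$$

Summing over $j$ yields $y_k=\rho_k(1-B_k)$. Let $Y_j=E[\sigma_k;\,n_k\le j]$, so that $Y_0=0$ and $Y_{N_k}=y_k$. By (7),

$$Y_{j+1}\le\rho_kP(n_k\le j)\le\rho_k\big(Y_j+E[1-\sigma_k]\big)=\rho_k(Y_j+1-y_k).$$

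By induction,

$$y_k\le(1-y_k)\Lambda_{N_k}(\rho_k), \tag{8}$$

which is equivalent to $y_k\le\Phi_{N_k}(\rho_k,1)$. The other inequalities are immediate. □

### Proof of Proposition 1

Put $b=1-I/2$. Then $\gamma=\gamma(I)=1-b^2$ and $I-\gamma=(1-b)^2>0$.

*Proof of (i).* Let $\mathbf y$ be any vector satisfying (6), and set $\mathbf z=\gamma\mathbf y$. By Lemmas 2 and 3, it suffices to verify (5) for each $k$ with $y_k>0$. One has

$$I-\sum_{j\ne k}z_j\ \ge\ s:=(1-b)^2+z_k,$$

so it is enough to show that $\Phi_{N_k}(\rho_k,s)\ge z_k$. If $s\ge1$, this follows from (6).

If $s<1$, then $s\Lambda_{N_k}(\rho_k/s)\ge\Lambda_{N_k}(\rho_k)\ge y_k/(1-y_k)$ by (8). Hence, by (4),

$$\frac1{\Phi_{N_k}(\rho_k,s)}=\frac1s+\frac1{s\Lambda_{N_k}(\rho_k/s)}\le\frac{1-s}s+\frac1{y_k}.$$

Since $1/z_k=b^2/z_k+1/y_k$, it remains to show that $z_k(1-s)\le b^2s$. This follows from the identity

$$b^2s-z_k(1-s)=\big(z_k-b(1-b)\big)^2 .$$

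*Proof of (ii).* Here $b>0$. Let channel 1 have $\rho_1=b$ and $r_1=1$. Add $M^2$ small channels, each with $\rho_k=1/M$ and $r_k=b^2$. Let every $N_k=1$.

In the controlled center, admit whenever possible, give channel 1 preemptive priority, and never idle while a call is present. Then $y_1=b/(1+b)$. Each small channel has $y_k\ge P(\mathbf n=\mathbf 0)/M$, so $P(\mathbf n=\mathbf 0)\le1/M$. As $M\to\infty$, the revenue tends to $y_1+b^2(1-y_1)=b$.

For the shared center define

$$g(s)=\frac{bs}{b+s}+b^2(I-s),\qquad0\le s\le I.$$

This concave function has its maximum at $s=1-b$, where it equals $\gamma b$. If channel 1 is closed, revenue is at most $b^2I=g(0)$.

Otherwise let $m$ small channels be open, and put $\ell=m/M$. Their total work rate is at most $\min(\ell,I)$. The integral representation in the proof of Lemma 1 gives $x_1=b/(1+b\tau)$, where $\tau$ is the mean of the density proportional to $e^{-It}(1+t/M)^{\ell M}$ on $t\ge0$. Consider any sequence of such plans with $M\to\infty$, and pass to a subsequence on which $\ell\to\ell^*\in[0,\infty]$.

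*Case 1: $\ell^*<I$.* Since $(1+t/M)^{\ell M}\le e^{\ell t}$, dominated convergence gives $\tau\to1/(I-\ell^*)$. The upper limit of revenue is at most $g(I-\ell^*)$.

*Case 2: $\ell^*\ge I$.* The mean $\tau$ is increasing in the real parameter $\ell$, since its derivative is the covariance of the increasing functions $t$ and $M\log(1+t/M)$. Comparison with Case 1 shows that $\tau\to\infty$. So $x_1\to0$, and the upper limit of revenue is at most $g(0)$.

The best shared revenue thus has upper limit at most $\gamma b$, as required. □

### Proof of Proposition 2

Start from the empty state, and take horizons along which revenue attains its upper limit and the finitely many bounded averages needed below converge. Admission does not depend on the requirement of the arriving call, so work is admitted to channel $k$ at rate $\rho_k(1-B_k)$.

The unfinished work in the channel at time $t$ is at most $N_k$ times the largest requirement that has arrived. For a typical requirement $X$ and any $L$, the mean of this maximum is at most $L+\lambda_ktE[X;\,X>L]$. It is therefore $o(t)$. Hence $y_k=E\sigma_k=\rho_k(1-B_k)$, $\sum_ky_k\le1$, and revenue is $\sum_kr_ky_k$, as before.

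By insensitivity, Lemma 3 still applies. Take $\mathbf z=\frac34\mathbf y$, fix a channel with $y_k>0$, and drop its index. The speed in (5) is at least $s=(1+3y)/4$, and $s-z=1/4$. By (4) it suffices to prove

$$\Lambda_N(\rho/s)\ge3y. \tag{9}$$

*Case 1: $N=1$.* No call is admitted while one is being served, so $y\le B=1-y/\rho$. This is (8), and the proof of Proposition 1(i) applies.

*Case 2: $N\ge3$.* Let $q=y/s\le1$. Then $\rho/s\ge q$ and $y=q/(4-3q)$. Inequality (9) follows from

$$(1+q+q^2)(4-3q)-3=1+q+q^2-3q^3\ge0 .$$

*Case 3: $N=2$.* Let $u=E[\sigma o]$, so that $y-B\le u\le y$. Whenever $\sigma o>0$, exactly one call is present. When one call is present, let $W$ be its remaining requirement. Define $F(t)=\mu E\min(X,t)$, which is continuous and increases strictly from 0 as long as it is below 1.

For $0<\theta<1$, choose $t$ with $F(t)=\theta$. An admitted call receives at most $\min(X,t)$ units of work while its remaining requirement is at most $t$. So work is done on such calls at average rate at most $\lambda(1-B)E\min(X,t)=y\theta$. This bound holds for the averages over every finite horizon, with $y$ read as $\rho(1-B)$. Integrating over $\theta$ and passing to the limit,

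$$E[\sigma oF(W)]\ge\int_0^1(u-y\theta)^+d\theta=\frac{u^2}{2y}.$$

A call admitted while another is present keeps both agents busy for a time of at least $\min(W,X)$. These periods are disjoint, and the part of the last one that extends beyond the horizon is negligible, as shown above. Therefore

$$B\ge\rho\,E\big[o\,\mathbf 1\{n=1\}F(W)\big]\ge\frac{\rho u^2}{2y}=\frac{u^2}{2(1-B)}.$$

By the arithmetic-geometric mean inequality,

$$y\le B+\sqrt{2B(1-B)}\le B+\tfrac32B+\tfrac13(1-B),$$

which gives $1-B\le(15-6y)/13$.

Put $w=(1+3y)(1-B)$. Then $\rho/s=4y/w$, and (9) reads

$$3w^2-4w-16y\le0. \tag{10}$$

If $y\le1/3$, then $w\le2$ and $3w-4\le9y-1\le6y$, so (10) holds. If $y>1/3$, then

$$w\le\frac{(1+3y)(15-6y)}{13}\le\bar w:=\frac{5+4y}3,$$

because the last difference is $(54y^2-65y+20)/39$, which has no real root. The left side of (10) is convex in $w$ and negative at $w=0$. At $\bar w$ it equals $(4y-1)(4y-5)/3<0$. Thus (10) holds. □

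### Proof of Proposition 3

Write $\delta=I-1$.

*Lower bound.* Let $\delta>0$ and $d=\lceil1/\delta\rceil$. Take any $\mathbf N\le\mathbf T$ and any policy with positive profit. List the channels in nonincreasing order of $y_k$. Form consecutive groups, ending a group as soon as its total work rate exceeds $\delta$. Since $Z\le1$, fewer than $1/\delta$ groups end in this way. Counting a possible last group, there are at most $d$.

In each group $A$, removing the last member leaves a total of at most $\delta$. The last member is the smallest, so

$$I-\sum_{j\in A\setminus\{k\}}y_j\ge1\qquad\text{for all }k\in A.$$

Close the channels outside $A$. By (6), Lemma 3 applies with $z_k=y_k$ on $A$. Since costs are nondecreasing,

$$V(I)\ge\sum_{k\in A}\big(r_ky_k-C_k(N_k)\big).$$

Summing over the groups and taking the supremum over $\mathbf N$ and the policy gives $dV(I)\ge V^*$.

*Upper bound.* Let $0\le\delta<1$, and let $d\ge2$ be any integer with $(d-1)\delta<1$. Centers will be constructed with $V(I)\le1$ and $V^*\to d$. This suffices, since $d=\lceil1/\delta\rceil$ is allowed when $\delta>0$ and every $d\ge2$ is allowed when $\delta=0$.

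Choose $\eta$ with $\delta<\eta<1/(d-1)$. Take $d$ channels with $\mu_k=1$ and $\rho_2=\dots=\rho_d=\eta$. Choose $\rho_1>0$ so that $\bar\rho=\sum_k\rho_k<1$. Since $0<I-\eta<1$, the number $\theta_k=\rho_k/(I-\eta)$ exceeds $\rho_k$. Fix $\kappa_k$ with $\rho_k<\kappa_k<\min(1,\theta_k)$. For a large integer $M$, set

$$T_k=M^{2k},\qquad L_k=M^{2k-1},\qquad w_k=v_k\lambda_k=\kappa_k^{-T_k},\qquad C_k(S)=(w_k-1)\mathbf 1\{S\ge1\}.$$

In either center, an open channel with blocking probability $B_k$ contributes $1-w_kB_k$ to profit.

In the controlled center take $\mathbf N=\mathbf T$ and admit whenever possible. Serve the channel of highest index with $n_k>L_k$. If there is none, serve any nonempty channel. Equation (3) with $\phi=\mathbf 1\{|\mathbf n|>j\}$ gives $P(|\mathbf n|=j+1)\le\bar\rho P(|\mathbf n|=j)$. Hence $P(|\mathbf n|>j)\le\bar\rho^{\,j}$.

When $n_k>L_k$, channel $k$ has the whole processor unless $|\mathbf n|>MT_k$. So by (7), for $j\ge L_k$,

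$$P(n_k=j+1)\le\rho_kP(n_k=j)+\bar\rho^{\,MT_k}.$$

Iterating from $L_k$ to $T_k$,

$$B_k\le\rho_k^{(1-1/M)T_k}+\frac{\bar\rho^{\,MT_k}}{1-\rho_k}.$$

Since $\rho_k<\kappa_k$, it follows that $w_kB_k\to0$. Thus $V^*\to d$.

In the shared center, $G(\mathbf S)\le\bar G=1/(1-\bar\rho/I)$ for all $\mathbf S$. Suppose that some plan earns more than 1. Then at least two channels $i<j$ are open, and every open channel has $w_kB_k\le d$. Considering only the state $S_j\mathbf e_j$ gives

$$(\eta/I)^{S_j}\le\bar GB_j\le\bar Gd\,\kappa_j^{T_j}.$$

So for large $M$, $S_j\ge c_0T_j\ge c_0M^2T_i$, where $c_0>0$ does not depend on $M$ or the plan. Considering next the states $S_i\mathbf e_i+l\mathbf e_j$,

$$\bar GB_i\ge\sum_{l=0}^{S_j}\binom{S_i+l}{l}\Big(\frac{\rho_i}I\Big)^{S_i}\Big(\frac\eta I\Big)^l=\frac{\theta_i^{S_i}}{1-\eta/I}\,P(Y\le S_j),$$

where $Y$ is negative binomial with mean $(S_i+1)\eta/(I-\eta)=O(T_i)$. Markov's inequality gives $P(Y\le S_j)\ge1/2$ for large $M$. Also $\theta_i<1$, because $\rho_i+\eta\le\bar\rho<I$. Hence

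$$w_iB_i\ge\frac{(\theta_i/\kappa_i)^{T_i}}{2\bar G},$$

which exceeds $d$ for large $M$. This contradiction shows that $V(I)\le1$. □

### Proof of Proposition 4

*Proof of (i).* Let $D=\sum_{j<k}y_jy_k$. It is first shown that every policy satisfies

$$\sum_k(N_k-1+B_k)\ge Z+D. \tag{11}$$

Let $A$ be the set of channels with one agent. For distinct $j,k\in A$, equation (3) with $\phi=n_jn_k$ gives

$$\mu_kE[(\rho_ko_k-\sigma_k)n_j]+\mu_jE[(\rho_jo_j-\sigma_j)n_k]=0. \tag{12}$$

One of the two terms is nonpositive, say the first. Put $d_{kj}=E[\sigma_k(1-o_j)]$. Using $\sigma_j\le n_j\le1-o_j$ and $\rho_k\ge y_k$,

$$d_{kj}\ge E[\sigma_kn_j]\ge\rho_kE[o_kn_j]\ge y_kE[o_k\sigma_j]=y_k(y_j-d_{jk}).$$

Since $y_k\le1$, it follows that $d_{kj}+d_{jk}\ge y_jy_k$. Moreover, for $j\in A$,

$$B_j\ge E\Big[(1-o_j)\sum_{k\in A}\sigma_k\Big]=y_j+\sum_{k\in A\setminus\{j\}}d_{kj}.$$

Summing over $j$ proves (11) with all sums restricted to $A$.

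If exactly one channel $k$ lies outside $A$, it adds at least 1 to the left side. It adds $y_k(1+Z-y_k)\le y_k(2-y_k)\le1$ to the right side. If two or more lie outside $A$, the left side is at least 2, while $Z+D\le3/2$. This proves (11).

Now let $\beta=1/(2+Z)$ and $\mathbf z=\beta\mathbf y$. Consider the thinned center with $I=1$ and one agent per channel. The speeds in (5) are

$$s_k=1-\beta(Z-y_k)=2\beta+z_k .$$

Both $z_k/\rho_k$ and $z_k/s_k$ are at most $1/2$. Since $1/\Phi_1(\rho,s)=1/\rho+1/s$, condition (5) holds. Take $\mathbf a$ from Lemma 3 and $Q$ from Lemma 2. The mean revenue under $Q$ is $\beta\sum_kr_ky_k$.

To bound the mean staffing, draw $\mathbf S$ from $Q$ and then $\mathbf n$ from (1). If $z_k=0$, then $a_k=0$ and $S_k=0$. Otherwise, by (2) and Lemma 2,

$$E\,S_k=P(S_k=1,\,n_k=0)+P(n_k=1)=\frac{z_k}{\rho_k}+\Big(1-\frac{z_k}{a_k}\Big)\le\frac{z_k}{\rho_k}+\frac{z_k}{s_k},$$

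where the inequality is Lemma 1. Also,

$$\frac1{s_k}=1+\frac{\beta(Z-y_k)}{s_k}\le1+\frac{Z-y_k}2.$$

Summing over $k$ and using (11),

$$E|\mathbf S|\le\beta\Big(\sum_k(1-B_k)+Z+D\Big)\le\beta|\mathbf N| .$$

The mean profit under $Q$ is therefore at least $\beta\Pi$, and some plan earns at least this much.

*Proof of (ii).* Fix $K$ and let $\epsilon\to0$. Take $c=1$, $T_k=1$, $\rho_k=\epsilon$, $\mu_k=\epsilon^{2k}$, and

$$v_k\lambda_k=w=\frac1{1-\epsilon-(K-1)\epsilon^2}.$$

An open channel contributes $w\big(\epsilon+(K-1)\epsilon^2-B_k\big)$ to profit.

With $m$ open channels, the shared center has normalization constant $G_m=1+m\epsilon+m(m-1)\epsilon^2+O(\epsilon^3)$. Hence

$$B_k=1-G_{m-1}/G_m=\epsilon+(m-2)\epsilon^2+O(\epsilon^3).$$

Its profit is $m(K+1-m)\epsilon^2+O(\epsilon^3)$, so $V(1)\le(K+1)^2\epsilon^2/4+O(\epsilon^3)$.

In the controlled center, open every channel, admit whenever possible, and give preemptive priority to lower indices. Then $B_k=En_k$. For $j<k$ one has $\sigma_kn_j=0$, so (12) gives $E[\sigma_jn_k]\le\epsilon B_k+\epsilon^3$. Therefore

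$$B_k=y_k+\sum_{j<k}E[\sigma_jn_k]\le\epsilon+(k-2)\epsilon B_k+K\epsilon^3,$$

and $B_k\le\epsilon+(k-2)\epsilon^2+O(\epsilon^3)$. Summing the contributions, $V^*\ge K(K+1)\epsilon^2/2-O(\epsilon^3)$. The upper limit of $V(1)/V^*$ is thus at most $(K+1)/(2K)$, and $K$ is arbitrary. □

### Proof of Proposition 5

By Lemma 4, Step 1 gives $\sum_kr_ky_k\ge R^*(\mathbf N)$. The proof of Proposition 1(i) used only (6). So there is $\mathbf a^*\le\boldsymbol\rho$ with $\mathbf x(\mathbf a^*)=\mathbf z$. This is a fixed point of the map $\mathbf a\mapsto\mathbf a'$, and $\mathbf z\le\mathbf a^*$.

This map is nondecreasing. Indeed, the derivative of $P_{\mathbf a}(n_k=N_k)$ with respect to $\log a_j$ is the covariance of $n_j$ and $\mathbf 1\{n_k=N_k\}$. By Fortuin, Kasteleyn and Ginibre (1971), increasing functions have nonnegative covariance under a log-supermodular distribution on a finite distributive lattice. The distribution $\pi_{\mathbf a}$ is log-supermodular, because $\log m!$ is convex in $m$ and the other factors in (1) are separable.

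The first iterate is at least $\mathbf z$. Hence the iterates increase and remain below $\mathbf a^*$. Each repetition multiplies some coordinate by more than $1+\varepsilon$, which gives the stated count. On leaving Step 2,

$$x_k(\mathbf a)=z_ka_k/a_k'\ge z_k/(1+\varepsilon).$$

At each stage of Step 3, apply Lemma 2 with only channel $k$ regarded as thinned. The current revenue is an average of the revenues of the $N_k+1$ candidates, so choosing the best does not decrease it.

Finally, $P(n_k<S_k)=G(\mathbf S-\mathbf e_k)/G(\mathbf S)$ for an open channel. Each normalization constant equals $\sum_mm!\,I^{-m}c_m$, where $c_m$ is the coefficient of $t^m$ in the product of the polynomials $f_j$ from the proof of Lemma 1, taken at the current loads and staffing. Multiplying these polynomials takes $O(|\mathbf N|^2)$ operations. □
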